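\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.} }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Factorization of Generalized Polyhedral Convex Multifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when generalized polyhedral convex multifunctions can be written as compositions of arbitrarily many factors, each described by linear equations and a bounded number of linear inequalities. For multifunctions from $\R^n$ to $\R^m$, one inequality per factor suffices if the intermediate space has dimension $n+m$. We prove that no bound suffices in dimension $n+m-1$. In fact, there are multifunctions for which every factorization, however long, has a factor with at least a fixed proportion of the original number of inequalities. The obstruction persists under small perturbations of the graph. As a consequence, the generalized polyhedral convex multifunctions on a nonzero separable Banach space are compositions of such multifunctions with a uniformly bounded number of inequalities if and only if the space is infinite-dimensional.
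\end{abstract}

\section{Introduction}

Since Fourier's work on the elimination of variables, it has been known that a projection of a convex polyhedron is a convex polyhedron. This fact underlies the calculus of polyhedral convex sets, functions, and processes in \cite[Sections~19 and~39]{R}. In locally convex spaces one also allows an arbitrary closed affine constraint. This leads to the \emph{generalized polyhedral convex sets} of Bonnans and Shapiro \cite[Definition~2.195]{BS}, whose basic constructions were developed by Luan, Yao, and Yen \cite{LYY}.

\medskip
Luan, Nam, and Yen \cite{LNY} extended this calculus to multifunctions. They showed that compositions and sums of polyhedral convex multifunctions are polyhedral convex \cite[Theorems~4.2 and~4.3]{LNY}, and that composition preserves generalized polyhedral convexity under a closedness assumption \cite[Theorem~4.1]{LNY}. Their composition theorems suggest a question in the opposite direction: \textit{Is every generalized polyhedral convex multifunction a composition of such multifunctions with only a few inequalities each, and how large must the intermediate spaces be?} In terms of multistage linear programming, one asks how many state variables are needed to realize a given constraint on the initial and final states when the stages are simple but unlimited in number.

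\medskip
The closest earlier work concerns constructions. Kaibel and Pashkovich \cite{KP} used compositions of polyhedral relations with two inequalities each to build small extended formulations, including the formulation of regular polygons due to Ben-Tal and Nemirovski \cite{BN}. Bonchi, Di Giorgio, and Soboci\'nski \cite{BDS} showed that elementary affine relations and the order of $\R$ generate all finite-dimensional polyhedral relations under composition and Cartesian product. Their result puts no limit on the intermediate dimensions. Lower bounds for extended formulations are obtained from the slack matrix factorization of Yannakakis \cite{Y} or by counting parameters; see \cite{FRT,P}. These bounds concern the total number of inequalities, so they say nothing about individual factors when the length of the composition is free. An analogous question for single-valued mappings is the minimum width problem for neural networks; see, e.g., \cite{HS,PYLS}. We know of no earlier answer for polyhedral convex multifunctions, even on the real line.

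\medskip
We show that the threshold for multifunctions from $\R^n$ to $\R^m$ is exactly $d=n+m$. If the intermediate space has dimension $d$, an elementary construction uses one inequality per factor. Our main result, Theorem~\ref{main}, treats dimension $d-1$. For every $k$ it provides a polytope with at most $2d^2k+d^3$ facets which is neither the graph of a composition of factors with at most $k$ inequalities each, nor a limit of such graphs. The linear dependence on $k$ is optimal. We deduce a complete answer for polyhedral convex multifunctions between locally convex spaces, and for generalized polyhedral convex multifunctions between separable Banach spaces.

\medskip
Section~2 collects the definitions and several auxiliary facts. Section~3 constructs factorizations with one inequality in each factor and gives a first example where this is impossible. The main theorem is proved in Section~4. In Section~5 we derive the consequences for general spaces and examine what changes when sums are allowed.

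\medskip
Throughout, $X$, $Y$, $Z$, and $W$ are real locally convex Hausdorff spaces. In $\R^d$ we write $e_1,\ldots,e_d$ for the standard basis, $\one$ for the vector of ones, and $|\cdot|$ for the Euclidean norm. The corresponding operator norm is $\|\cdot\|$. Inequalities between vectors or matrices, strict or not, are understood entrywise. The matrix obtained by placing $B_1,\ldots,B_r$ one above another is denoted by $[B_1;\ldots;B_r]$.

\section{Preliminaries}

This section fixes the terminology and presents the tools from linear programming, linear algebra, and semialgebraic geometry that are used later.

\medskip
A multifunction $F\colon X\tto Y$ is \emph{generalized polyhedral convex} if
\begin{equation}\label{graph}
\gph F=\big\{(x,y)\;\big|\;A_1(x)+A_2(y)=\bar w,\ \langle x_i^*,x\rangle+\langle y_i^*,y\rangle\le\gamma_i,\ i=1,\ldots,q\big\},
\end{equation}
where $A_1\colon X\to W$ and $A_2\colon Y\to W$ are continuous and linear, $\bar w\in W$, $x_i^*\in X^*$, $y_i^*\in Y^*$, and $\gamma_i\in\R$. It is \emph{polyhedral convex} if one can take $W=\{0\}$. The two notions agree in finite dimensions. Composition is defined by $(G\circ F)(x)=\bigcup_{y\in F(x)}G(y)$.

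\begin{Definition}{\rm
The \emph{size} of a generalized polyhedral convex multifunction is the least $q$ in a representation \eqref{graph}. A \emph{$k$-factorization of $F\colon X\tto Y$ through $Z$} is a representation
$$F=F_\ell\circ\cdots\circ F_1,\qquad F_\nu\colon Z_{\nu-1}\tto Z_\nu,$$
where $\ell\ge2$, $Z_0=X$, $Z_1=\cdots=Z_{\ell-1}=Z$, $Z_\ell=Y$, and each $F_\nu$ is generalized polyhedral convex of size at most $k$. A \emph{path} of a point $(x,y)\in\gph F$ is a sequence $z_0=x,z_1,\ldots,z_\ell=y$ with $z_\nu\in F_\nu(z_{\nu-1})$ for all $\nu$.}
\end{Definition}

Equations do not contribute to the size. Hence a composition whose intermediate spaces have various dimensions not exceeding $w$ can be regarded as a factorization through $\R^w$ with factors of the same sizes.

\medskip
Our first lemma distributes the slack of a valid inequality among the factors. It adapts the duality argument of Yannakakis \cite{Y} to compositions.

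\begin{Lemma}\label{slack}
Consider a $k$-factorization of $F$ in which all spaces are finite-dimensional. Write $\gph F_\nu=\{(z,z')\in H_\nu\mid r_\nu(z,z')\ge0\}$, where $H_\nu$ is an affine subspace and $r_\nu$ is an affine mapping into $\R^k$. Let $f$ and $g$ be affine functions such that the minimum of $f(x)+g(y)$ over $\gph F$ is $0$. Then there exist affine functions $\varphi_\nu$ on $Z_\nu$ and vectors $\mu_\nu\in\R^k_+$ such that $\varphi_0=-f$, $\varphi_\ell=g$, and
$$\varphi_\nu(z')-\varphi_{\nu-1}(z)=\langle\mu_\nu,r_\nu(z,z')\rangle\quad\mbox{for all }(z,z')\in H_\nu,\ \nu=1,\ldots,\ell.$$
In particular, along any path the numbers $f(x)+\varphi_\nu(z_\nu)$ form a nondecreasing sequence from $0$ to $f(x)+g(y)$.
\end{Lemma}
\begin{proof}
Minimize $f(u_1)+g(u_\ell')$ over $(u_\nu,u_\nu')\in H_\nu$, $\nu=1,\ldots,\ell$, subject to $r_\nu(u_\nu,u'_\nu)\ge0$ for all $\nu$ and $u_\nu'=u_{\nu+1}$ for $\nu<\ell$. This linear program has optimal value $0$. Duality provides multipliers $\mu_\nu\ge0$ and linear functionals $\psi_1,\ldots,\psi_{\ell-1}$ such that, with $\psi_0=-f$ and $\psi_\ell=g$,
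$$\sum_{\nu=1}^\ell\big[\psi_\nu(u_\nu')-\psi_{\nu-1}(u_\nu)-\langle\mu_\nu,r_\nu(u_\nu,u_\nu')\rangle\big]=0\quad\mbox{on }H_1\times\cdots\times H_\ell.$$
The brackets depend on separate variables, so they are constants $c_\nu$ with sum $0$. It remains to set $\varphi_\nu=\psi_\nu-(c_1+\cdots+c_\nu)$.
\end{proof}

The next observation explains why symmetric matrices appear in our construction.

\begin{Lemma}\label{sym}
Let $U\in\R^{d\times w}$ and $V\in\R^{w\times d}$ with $w<d$. If $UV$ is symmetric, then there is a unit vector $b$ with $b^\top U=0$ and $Vb=0$.
\end{Lemma}
\begin{proof}
By symmetry, both $\ker U^\top$ and $\ker V$ lie in $\ker(UV)$. Sylvester's inequality $\rank U+\rank V\le w+\rank(UV)$ yields
$$\dim\ker U^\top+\dim\ker V\ge 2d-w-\rank(UV)>\dim\ker(UV).$$
Hence the two subspaces have a nonzero intersection.
\end{proof}

Given $n,m\ge1$, put $d=n+m$ and
$$X_0=\big\{(\pi(1),\ldots,\pi(d))\;\big|\;\pi\mbox{ is a real polynomial of degree less than }n\big\},\qquad Y_0=X_0^\perp.$$
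Note that $\one\in X_0$. Let $\Pi_0$ be the orthogonal projection of $\R^d$ onto $X_0$. We identify $\R^n$ with $X_0$, $\R^m$ with $Y_0$, and a pair $(x,y)$ with the point $p=x+y\in\R^d$. Assertion (a) below is the familiar sign property of the alternating oriented matroid.

\begin{Lemma}\label{signs}
{\rm(a)} Let $\alpha\in X_0$ and $\beta\in Y_0$ be nonzero. Then $\alpha$ has at least $m+1$ nonzero coordinates, $\beta$ has at least $n+1$, and $\alpha_i\beta_i<0$ for some $i$.

{\rm(b)} If $\Theta$ is a diagonal matrix with entries in $[0,1]$, then $\ker(\Theta-\Pi_0)$ is contained in $X_0$ or in $Y_0$.
\end{Lemma}
\begin{proof}
(a) A nonzero polynomial of degree less than $n$ has at most $n-1$ roots. Its values at any $n$ points can be prescribed, so a vector of $Y_0$ with at most $n$ nonzero coordinates is zero. The supports of $\alpha$ and $\beta$ therefore meet. Since $\sum_i\alpha_i\beta_i=0$, some term is negative.

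(b) If $\Theta\lambda=\Pi_0\lambda$, then $\alpha=\Theta\lambda\in X_0$ and $\beta=(I-\Theta)\lambda\in Y_0$ satisfy $\alpha_i\beta_i\ge0$ for all $i$. By (a), one of them is zero. Thus the kernel is a linear subspace of $\R^d$ contained in $X_0\cup Y_0$, and the assertion follows.
\end{proof}

Finally, we recall some standard facts on semialgebraic sets. The last one combines definable choice with $C^1$ cell decomposition.

\begin{Theorem}\label{sa}{\rm(See \cite[Chapters~2, 4, 6, and~7]{vdD})}
Let $\mathcal E\subset\R^a\times\R^b$ be semialgebraic and let $\mathcal D$ be its projection onto $\R^a$.
\begin{description}
\item{\rm(a)} The set $\mathcal D$ is semialgebraic and $\dim\mathcal D\le\dim\mathcal E$.
\item{\rm(b)} If all fibers of $\mathcal E$ over $\mathcal D$ have dimension at most $c$, then $\dim\mathcal E\le\dim\mathcal D+c$.
\item{\rm(c)} If $\mathcal D$ is contained in a smooth semialgebraic manifold $\mathcal G$ of the same dimension, then $\mathcal E$ contains the graph of a $C^1$ mapping defined on a nonempty open subset of $\mathcal G$.
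\end{description}
\end{Theorem}

\section{Factorizations into Multifunctions of Size One}

In this section, we show that one inequality per factor is enough when the intermediate space is large. The constructions are elementary, and their finite-dimensional forms are implicit in \cite{BDS}. The first one adds slack variables one at a time.

\begin{Proposition}\label{inj}
Let $F$ be given by \eqref{graph}. If there is a continuous linear injection $J\colon W\times\R^q\to Z$, then $F$ has a $1$-factorization through $Z$.
\end{Proposition}
\begin{proof}
Put $\widetilde A_1(x)=\big(A_1(x),(\langle x_i^*,x\rangle)_i\big)$, $\widetilde A_2(y)=\big(A_2(y),(\langle y_i^*,y\rangle)_i\big)$, $\bar z=J(\bar w,\gamma)$, and $u_i=J(0,e_i)$. Since $J$ is injective, $y\in F(x)$ if and only if
$$J\widetilde A_1(x)+\sum_{i=1}^q t_iu_i+J\widetilde A_2(y)=\bar z\quad\mbox{for some }t_1,\ldots,t_q\ge0.$$
Thus $F$ is obtained by applying first $J\widetilde A_1$, then the multifunctions $z\mapsto z+\R_+u_i$, and finally $z\mapsto\{y\mid z+J\widetilde A_2(y)=\bar z\}$. The first and last factors have size $0$. Choose $u_i^*\in Z^*$ with $\langle u_i^*,u_i\rangle=1$. The graph of the $i$th middle factor is described by $z'-z=\langle u_i^*,z'-z\rangle u_i$ and $\langle u_i^*,z'-z\rangle\ge0$, so its size is at most $1$.
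\end{proof}

This applies to infinite-dimensional intermediate spaces as follows.

\begin{Corollary}\label{infinite}
Let $Z$ be infinite-dimensional. Every polyhedral convex multifunction $F\colon X\tto Y$ has a $1$-factorization through $Z$. If $X$ and $Y$ are separable Banach spaces and $Z$ is a Banach space, the same holds for every generalized polyhedral convex multifunction.
\end{Corollary}
\begin{proof}
In the first case $W=\{0\}$, and $\R^q$ embeds in $Z$. In the second case we may assume that $\gph F\ne\emptyset$. We can then take for $W$ the quotient of $X\times Y$ by the closed subspace $\{(x,y)\mid A_1(x)+A_2(y)=0\}$. The separable Banach space $W\times\R^q$ has a bounded sequence of functionals $(v_i^*)$ separating its points. By Mazur's theorem, $Z$ contains a normalized basic sequence $(z_i)$. Proposition~\ref{inj} applies with $J(v)=\sum_i2^{-i}\langle v_i^*,v\rangle z_i$.
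\end{proof}

In finite dimensions, one can instead store both variables and test the inequalities in turn.

\begin{Proposition}\label{finite}
If $X$ and $Y$ are finite-dimensional and $\dim Z\ge\dim X+\dim Y$, then every polyhedral convex multifunction $F\colon X\tto Y$ has a $1$-factorization through $Z$.
\end{Proposition}
\begin{proof}
Regard $X\times Y$ as a subspace of $Z$. Apply $x\mapsto\{x\}\times Y$ first. Next, for each inequality describing $\gph F$, apply the identity restricted to its solution set in $X\times Y$. Finish with the projection $(x,y)\mapsto y$.
\end{proof}

This construction looks wasteful, so it is natural to ask: \textit{Can the dimension in Proposition~\ref{finite} be lowered?} The following example shows that it cannot. It also introduces the idea behind the main theorem.

\begin{Example}\label{orthant}{\rm
Let $F\colon X_0\tto Y_0$ have the graph $\R^d_+$, and take a $k$-factorization of $F$ through $\R^{d-1}$. Choose paths $(z_\nu^0),(z_\nu^1),\ldots,(z_\nu^d)$ of the points $0,e_1,\ldots,e_d$. Applying Lemma~\ref{slack} to $f(x)=x_j$ and $g(y)=y_j$ gives functions $\varphi_{\nu j}$. Put
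$$(\Theta_\nu)_{ji}=(\Pi_0)_{ji}+\varphi_{\nu j}(z_\nu^i).$$
Then $0=\Theta_0\le\cdots\le\Theta_\ell=I$, so these matrices are diagonal, and $\rank(\Theta_\nu-\Theta_{\nu-1})\le k$. We also have $\varphi_{\nu j}(z_\nu^0)=0$. Since the vectors $z_\nu^i-z_\nu^0$ are linearly dependent, $\Theta_\nu-\Pi_0$ is singular. By Lemma~\ref{signs}, the diagonal of $\Theta_\nu$ contains at least $n+1$ zeros or at least $m+1$ ones. At the first index where the second alternative holds, at least two entries jump from $0$ to $1$. Hence $k\ge2$.}
\end{Example}

\section{Factorizations through Spaces of Small Dimension}

In this section, we prove that no bound on the size of the factors compensates for the loss of one dimension. We fix positive integers $n,m,k$ and put
$$d=n+m,\qquad w=d-1,\qquad N=w^2+2wk+1.$$

\begin{Theorem}\label{main}
There exist a nonempty convex polytope $P\subset\R^n\times\R^m$, described by at most $2d^2k+d^3$ inequalities, and a number $\varepsilon>0$ with the following property. No multifunction $F\colon\R^n\tto\R^m$ whose graph is within Hausdorff distance $\varepsilon$ of $P$ has a $k$-factorization through $\R^{n+m-1}$.
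\end{Theorem}

The polytope will resemble $N$ slightly different orthants at $N$ widely separated scales. Each orthant forces a jump as in Example~\ref{orthant}. We will show that all the jumps must occur in the same factor, whereas a factor of size $k$ cannot serve $N$ orthants in general position.

\medskip
We begin with the second of these assertions. Let $\mathcal G$ be the set of orthogonal projections of rank $n$ in $\R^d$. It is a smooth semialgebraic manifold of dimension $nm$. In the next definition, $L$ plays the role of the linear part of one factor, and its three coordinates are the input, the output, and the $k$ slacks.

\begin{Definition}\label{Sigma}{\rm
For a linear subspace $L\subset\R^w\times\R^w\times\R^k$, let $\Sigma(L)$ be the set of all $\Pi\in\mathcal G$ for which there exist matrices
$$U,U'\in\R^{d\times w},\quad V,V'\in\R^{w\times d},\quad M\in\R^{d\times k},\quad R\in\R^{k\times d},$$
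diagonal matrices $\Theta,\Theta'$, and unit vectors $a,b\in\R^d$ such that:
\begin{description}
\item{\rm(i)} the columns of $[V;V';R]$ belong to $L$, and $U'z'-Uz=Mr$ for all $(z,z',r)\in L$;
\item{\rm(ii)} $M_{jl}R_{li}=0$ for all $l$ and all $i\ne j$;
\item{\rm(iii)} $UV=\Theta-\Pi$ and $U'V'=\Theta'-\Pi$;
\item{\rm(iv)} $\Pi b=0$, $b^\top U=0$, $Vb=0$, and $\Pi a=a$, $a^\top U'=0$, $V'a=0$.
\end{description}}
\end{Definition}

\begin{Proposition}\label{thin}
For every $L$, the semialgebraic set $\Sigma(L)$ has dimension less than $nm$.
\end{Proposition}
\begin{proof}
Suppose otherwise. By Theorem~\ref{sa}(c), all the data in Definition~\ref{Sigma} can be chosen as $C^1$ functions of $\Pi$ on a nonempty open subset of $\mathcal G$. Fix $\Pi$ in this subset, together with its data. The unit vectors $a$ and $b$ are orthogonal. Put $K=ba^\top-ab^\top$, and let a dot denote the derivative at $s=0$ along the curve $e^{sK}\Pi e^{-sK}$ in $\mathcal G$. Then
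$$\dot\Pi=K\Pi-\Pi K=ba^\top+ab^\top,\qquad\mbox{so}\qquad\dot\Pi b=a,\quad\dot\Pi a=b.$$

Since $L$ is fixed, the columns of $[\dot V;\dot V';\dot R]$ belong to $L$. Hence (i) gives
\begin{equation}\label{Gamma}
U'\dot V'-U\dot V=\Gamma,\qquad\mbox{where }\Gamma=M\dot R.
\end{equation}
If $i\ne j$ and $M_{jl}\ne0$ at $\Pi$, then $R_{li}$ vanishes near $\Pi$ by (ii), and so $\dot R_{li}=0$. Thus $\Gamma$ is diagonal.

By (iii) and (iv), the equalities $\Theta b=0$ and $\Theta'a=a$ hold near $\Pi$. If $b_j\ne0$ at $\Pi$, then $\Theta_{jj}$ vanishes near $\Pi$. Therefore $\dot\Theta b=0$, and in the same way $\dot\Theta'a=0$. Differentiating (iii) and using $Vb=0$ and $V'a=0$, we get
$$U\dot Vb=-\dot\Pi b=-a,\qquad U'\dot V'a=-\dot\Pi a=-b.$$
Since $a^\top U'=0$ and $b^\top U=0$, it follows from \eqref{Gamma} that
$$a^\top\Gamma b=-a^\top U\dot Vb=1,\qquad b^\top\Gamma a=b^\top U'\dot V'a=-1.$$
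This is impossible for a diagonal matrix $\Gamma$.
\end{proof}

We now count parameters in the spirit of \cite{FRT,P}, but for a single factor.

\begin{Corollary}\label{generic}
There is a dense set of tuples $(\Pi_1,\ldots,\Pi_N)\in\mathcal G^N$ such that
\begin{equation}\label{gen}
\{\Pi_1,\ldots,\Pi_N\}\not\subset\Sigma(L)\quad\mbox{whenever }\dim L\le2w.
\end{equation}
\end{Corollary}
\begin{proof}
Identify subspaces with their orthogonal projections. The subspaces of $\R^{2w+k}$ of a given dimension $l\le2w$ form a semialgebraic manifold of dimension $l(2w+k-l)\le w^2+2wk=N-1$. By Proposition~\ref{thin} and Theorem~\ref{sa}(b), the semialgebraic set of all $(L,\Pi_1,\ldots,\Pi_N)$ with $\dim L\le2w$ and $\Pi_t\in\Sigma(L)$ for every $t$ has dimension at most
$$N-1+N(nm-1)<Nnm.$$
Its projection to $\mathcal G^N$ therefore has empty interior.
\end{proof}

We also need a version of Lemma~\ref{signs} that is stable under perturbations.

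\begin{Lemma}\label{stable}
There is $\kappa\in(0,1)$ such that the following hold for every $\Pi\in\mathcal G$ with $\|\Pi-\Pi_0\|\le\kappa$.
\begin{description}
\item{\rm(a)} For any nonzero $\alpha\in\rge\Pi$ and $\beta\in\ker\Pi$, there is $i$ with $\alpha_i\beta_i\le-\kappa|\alpha||\beta|$.
\item{\rm(b)} Let $D,G\in\R^{d\times d}$ satisfy $0\le D\le G$ and $\|G-I\|\le\kappa$. If $\lambda,b$ are unit vectors with $\lambda^\top(D-\Pi G)=0$ and $(D-\Pi G)b=0$, then $\big||\Pi\lambda|-|\Pi_0b|\big|<1/2$.
\end{description}
\end{Lemma}
\begin{proof}
Otherwise, one of the assertions fails along a sequence $\kappa\to0$, and we pass to a convergent subsequence of normalized counterexamples. For (a), the limit consists of unit vectors $\alpha\in X_0$ and $\beta\in Y_0$ with $\alpha_i\beta_i\ge0$ for all $i$. This contradicts Lemma~\ref{signs}(a). For (b), the limit matrix satisfies $0\le D\le I$ and is therefore diagonal. The limit vectors $\lambda,b$ belong to the kernel of the symmetric matrix $D-\Pi_0$. By Lemma~\ref{signs}(b) we have $|\Pi_0\lambda|=|\Pi_0b|$, whereas these numbers differ by at least $1/2$.
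\end{proof}

Let us now construct the inequalities of $P$. Put $E=\one\one^\top/d$ and $C_t=I-t\delta E$ for $t=1,\ldots,N$, where $0<\delta<1/N$. These matrices commute with $\Pi_0$, because $\one\in X_0$, and
$$C_uC_t^{-1}=I+\frac{(t-u)\delta}{1-t\delta}E.$$
Fix $\delta$ so small that $\|C_tC_N^{-1}-I\|<\kappa$ for all $t$. For orthogonal matrices $O_t$, set
$$Q_t=O_tC_t,\qquad\Pi_t=O_t\Pi_0O_t^\top,\qquad\mbox{so that}\qquad\Pi_tQ_t=Q_t\Pi_0.$$
If all $O_t$ are sufficiently close to $I$, then for every $t$ we have
\begin{equation}\label{Q}
\|\Pi_t-\Pi_0\|\le\kappa,\quad\|Q_tQ_N^{-1}-I\|\le\kappa,\quad Q_t\one>0,\quad Q_uQ_t^{-1}>0\ \mbox{ for }u<t.
\end{equation}
The mapping $O\mapsto O\Pi_0O^\top$ from the orthogonal group onto $\mathcal G$ is open. By Corollary~\ref{generic}, we can thus fix the matrices $O_t$ so that both \eqref{gen} and \eqref{Q} hold.

Define
$$s^t(p)=Q_tp+\tau_t\one,\qquad p_i^t(\rho)=Q_t^{-1}(\rho e_i-\tau_t\one),\qquad v_i=Q_N^{-1}e_i.$$
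Thus $s^t(p_i^t(\rho))=\rho e_i$ and $Q_tv_i\ge0$. We choose positive numbers $\tau_t,\rho_t,\rho_t'$ successively for $t=1,\ldots,N$. First take $\tau_t$ so large that $s^t\ge0$ at all points $p_i^u(\rho_u)$ and $p_i^u(\rho_u')$ with $u<t$. Next take $\rho_t$ so large that $s^u(p_i^t(\rho))\ge0$ for all $i$, all $u<t$, and all $\rho\ge\rho_t$. This is possible by the last condition in \eqref{Q}. Finally take $\rho_t'>\rho_t/\kappa$.

For a positive integer $\sigma$, consider the set
\begin{equation}\label{P}
P_\sigma=\big\{p\in\R^d\;\big|\;s^t(p)\ge0\mbox{ for }t=1,\ldots,N,\ \ \langle\one,Q_Np\rangle\le\sigma\big\}.
\end{equation}
It is bounded, since $Q_Np\ge-\tau_N\one$ on it, and it is described by $dN+1\le2d^2k+d^3$ inequalities. It contains the points $\sigma v_i$. For large $\sigma$ it also contains all points $p_i^t(\rho_t)$ and $p_i^t(\rho_t')$.

\medskip
We record the slacks at these points in a single matrix. Let $\mathcal T$ be the family of the $2dN+d$ pairs
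$$(p_i^t(\rho_t),1),\qquad(p_i^t(\rho_t'),1),\qquad(v_i,0).$$
Let $h$ be the row vector of their last components. Let $S^t$ be the matrix with $d$ rows whose column at $(p,\xi)\in\mathcal T$ is $Q_tp+\xi\tau_t\one$, and put
$$S=[S^1;\ldots;S^N]\ge0,\qquad\widehat S=[\Pi_1S^1;\ldots;\Pi_NS^N].$$
Since $\Pi_tQ_t=Q_t\Pi_0$, the matrix $\widehat S$ is the part of the slack that depends on $x$. The next definition describes the partial slacks that Lemma~\ref{slack} can produce in a space of dimension $w$.

\begin{Definition}{\rm
A \emph{state} is a matrix $B=[B^1;\ldots;B^N]$ such that $0\le B\le S$ and $\rank[h;B-\widehat S]\le w+1$. For a state $B$, put
$$\Lambda_t(B)=\big\{\lambda\in\R^d\;\big|\;\lambda^\top(B^t-\Pi_tS^t)\mbox{ is a multiple of }h\big\}.$$}
\end{Definition}

The states form a compact set. Each state can be written as
\begin{equation}\label{UV}
B^t-\Pi_tS^t=U^tV+c^th,\qquad t=1,\ldots,N,
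\end{equation}
where $U^t\in\R^{d\times w}$, $c^t\in\R^d$, and $V$ has $w$ rows, all in the row space of $[h;B-\widehat S]$. The subspace $\Lambda_t(B)$ contains $\ker(U^t)^\top$, so it is nonzero.

\medskip
The following proposition shows that the alternative found in Example~\ref{orthant} holds at every scale, and that its outcome is the same at all scales.

\begin{Proposition}\label{dich}
The set of states is the disjoint union of the compact sets
$$\mathcal B_0=\{B\mid\Lambda_t(B)\subset\ker\Pi_t\mbox{ for all }t\},\qquad\mathcal B_1=\{B\mid\Lambda_t(B)\subset\rge\Pi_t\mbox{ for all }t\}.$$
Moreover, $0\in\mathcal B_0$ and $S\in\mathcal B_1$.
\end{Proposition}
\begin{proof}
Let $B$ be a state and $\lambda\in\Lambda_t(B)$. Put $\alpha=\Pi_t\lambda$ and $\beta=\lambda-\alpha$. We first claim that $\alpha=0$ or $\beta=0$. Suppose that both are nonzero. Replacing $\lambda$ by $-\lambda$ if necessary, we have
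\begin{equation}\label{dep}
\lambda^\top B^t=\alpha^\top S^t+ch\quad\mbox{with }c\ge0.
\end{equation}
Let $\rho\in\{\rho_t,\rho_t'\}$. The column of $S^t$ at $(p_i^t(\rho),1)$ is $\rho e_i$, so the corresponding column of $B^t$ is $\theta\rho e_i$ for some $\theta\in[0,1]$. Then \eqref{dep} gives $c/\rho=\theta\beta_i+(1-\theta)(-\alpha_i)$. Consequently,
\begin{equation}\label{between}
\mbox{both $c/\rho_t$ and $c/\rho_t'$ lie between $-\alpha_i$ and $\beta_i$ for every $i$.}
\end{equation}
For the index $i$ given by Lemma~\ref{stable}(a), the numbers $-\alpha_i$ and $\beta_i$ have the same sign, and $|\alpha_i|\ge\kappa|\alpha|$, $|\beta_i|\ge\kappa|\beta|$. Hence $c/\rho_t'\ge\kappa\min\{|\alpha|,|\beta|\}>0$. Since $\rho_t'>\rho_t/\kappa$, we obtain
$$\min\{|\alpha|,|\beta|\}<c/\rho_t.$$
Note also that $\langle\beta,Q_t\one\rangle=0$, because $Q_t\one=Q_t\Pi_0\one\in\rge\Pi_t$.

If $|\alpha|<c/\rho_t$, then \eqref{between} forces $\beta>0$. This is impossible, as $Q_t\one>0$. If $|\beta|<c/\rho_t$, then \eqref{between} forces $-\alpha_i\ge c/\rho_t>\beta_i$ for all $i$, that is, $\lambda<0$. By \eqref{dep},
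$$\beta^\top S^t-ch=\lambda^\top(S^t-B^t)\le0.$$
At the columns $(v_i,0)$ this reads $\langle\beta,Q_tv_i\rangle\le0$. Now $\one=\sum_i(Q_N\one)_iv_i$ with positive coefficients, and $\langle\beta,Q_t\one\rangle=0$. So $\beta$ is orthogonal to the basis $Q_tv_1,\ldots,Q_tv_d$, which is again impossible. The claim is proved.

Next we compare different scales. Use \eqref{UV}, and let $V_\infty$ and $D_t$ be the submatrices of $V$ and $B^t$ formed by the columns $(v_i,0)$. The corresponding submatrix of $S^t$ is $G_t=Q_tQ_N^{-1}$, and
$$0\le D_t\le G_t,\qquad D_t-\Pi_tG_t=U^tV_\infty.$$
Since $w<d$, there is a unit vector $b$ with $V_\infty b=0$. This vector does not depend on $t$. Every unit vector $\lambda\in\Lambda_t(B)$ satisfies $\lambda^\top(D_t-\Pi_tG_t)=0$, so Lemma~\ref{stable}(b) gives $\big||\Pi_t\lambda|-|\Pi_0b|\big|<1/2$. By the claim, $|\Pi_t\lambda|\in\{0,1\}$. This value is therefore independent of $t$ and $\lambda$, which means that $B\in\mathcal B_0\cup\mathcal B_1$. The two sets are disjoint because $\Lambda_t(B)\ne\{0\}$.

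Suppose that a sequence in $\mathcal B_0$ converges to a state $B$. Choosing unit vectors in the corresponding spaces $\Lambda_1$ and passing to a limit, we find a unit vector in $\Lambda_1(B)\cap\ker\Pi_1$. Thus $B\notin\mathcal B_1$, so $\mathcal B_0$ is closed. The same argument applies to $\mathcal B_1$.

Finally, modulo $h$, the rows of $\widehat S$ are linear functions of $\Pi_0p$, and the rows of $S-\widehat S$ are linear functions of $(I-\Pi_0)p$. As $n,m\le w$, both $0$ and $S$ are states. The inclusions $\ker\Pi_t\subset\Lambda_t(0)$ and $\rge\Pi_t\subset\Lambda_t(S)$ show that $0\in\mathcal B_0$ and $S\in\mathcal B_1$.
\end{proof}

We can now show that one factor of size $k$ cannot lead from $\mathcal B_0$ to $\mathcal B_1$.

\begin{Proposition}\label{cross}
There do not exist $B\in\mathcal B_0$, $B'\in\mathcal B_1$, a nonnegative matrix $M$ with $k$ columns, and a nonnegative matrix $R$ with $k$ rows such that
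\begin{equation}\label{step}
B'-B=MR\quad\mbox{and}\quad\rank[h;B-\widehat S;B'-\widehat S;R]\le2w+1.
\end{equation}
\end{Proposition}
\begin{proof}
Suppose that they exist. Write $M=[M^1;\ldots;M^N]$. Take representations \eqref{UV} of $B$ and $B'$, marking the matrices for $B'$ with primes. By \eqref{step}, the subspace
$$L=\big\{(V\omega,V'\omega,R\omega)\;\big|\;\omega\in\R^{\mathcal T},\ h\omega=0\big\}$$
has dimension at most $2w$. We will show that $\Pi_t\in\Sigma(L)$ for every $t$, contrary to \eqref{gen}.

Let $\Delta_t\in\R^{\mathcal T\times d}$ be the matrix whose $i$th column has the entry $1/(\rho_t'-\rho_t)$ at $(p_i^t(\rho_t'),1)$, the opposite entry at $(p_i^t(\rho_t),1)$, and zeros elsewhere. Then $h\Delta_t=0$ and $S^t\Delta_t=I$. We verify Definition~\ref{Sigma} for the matrices
$$U^t,\quad U'^t,\quad V\Delta_t,\quad V'\Delta_t,\quad M^t,\quad R\Delta_t.$$
If $h\omega=0$, then $U'^tV'\omega-U^tV\omega=(B'^t-B^t)\omega=M^tR\omega$. Together with $h\Delta_t=0$, this gives (i).

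For $j\ne i$, the $j$th row of $S^t$ vanishes at the two positions used by the $i$th column of $\Delta_t$. Since $M^tR\le S^t$ and both factors are nonnegative, $M^t_{jl}\ne0$ forces the $l$th row of $R$ to vanish at these positions. This gives (ii). The inequalities $0\le B^t,B'^t\le S^t$ show in the same way that $\Theta=B^t\Delta_t$ and $\Theta'=B'^t\Delta_t$ are diagonal. Multiplying \eqref{UV} by $\Delta_t$ now gives (iii).

The matrices $\Theta-\Pi_t$ and $\Theta'-\Pi_t$ are symmetric. By Lemma~\ref{sym}, there are unit vectors $b$ and $a$ with
$$b^\top U^t=0,\quad V\Delta_tb=0,\qquad a^\top U'^t=0,\quad V'\Delta_ta=0.$$
Then $b\in\Lambda_t(B)\subset\ker\Pi_t$ and $a\in\Lambda_t(B')\subset\rge\Pi_t$, which gives (iv).
\end{proof}

It remains to pass from factorizations to states. The argument involves only matrices of a fixed format, so the lengths of the factorizations play no role.

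\medskip
\begin{proof}[Proof of Theorem~\ref{main}]
We show that $P=P_\sigma$ and $\varepsilon=1/\sigma$ have the required property for some $\sigma$. Suppose that, for every large $\sigma$, there is a multifunction $F$ with a $k$-factorization through $\R^w$ whose graph is within Hausdorff distance $1/\sigma$ of $P_\sigma$. We suppress the dependence on $\sigma$ where no confusion can arise.

To each member of $\mathcal T$ we assign a point of $\gph F$ and a weight. For $(p,1)$, take a point within $1/\sigma$ of $p$ and the weight $1$. For $(v_i,0)$, take a point within $1/\sigma$ of $\sigma v_i$ and the weight $1/\sigma$. Choose a path of each of these points, and let $h_\sigma$ be the row of weights.

For each pair $(t,j)$, let $\eta_{tj}$ be the minimum of $s_j^t$ over the polytope $\gph F$. The minimum of $s_j^t$ over $P_\sigma$ is $0$, so $\eta_{tj}\to0$ as $\sigma\to\infty$. Since $\Pi_tQ_t=Q_t\Pi_0$, the formulas
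$$f(x)=\big(\Pi_ts^t(x+y)\big)_j,\qquad g(y)=\big((I-\Pi_t)s^t(x+y)\big)_j-\eta_{tj}$$
define affine functions of $x\in X_0$ and of $y\in Y_0$, respectively. Apply Lemma~\ref{slack} to them. Define row $(t,j)$ of the matrices $S_\sigma$, $\widehat S_\sigma$, and $B_\nu$ by evaluating, respectively,
$$f(x)+g(y),\qquad f(x),\qquad f(x)+\varphi_\nu(z_\nu)$$
on the chosen paths and multiplying by the weights. Let row $(t,j)$ of $M_\nu$ be the multiplier $\mu_\nu$, and let the columns of $R_\nu$ be the weighted vectors $r_\nu(z_{\nu-1},z_\nu)$. Then $h_\sigma\to h$, $S_\sigma\to S$, $\widehat S_\sigma\to\widehat S$, and
$$0=B_0\le B_1\le\cdots\le B_\ell=S_\sigma,\qquad B_\nu-B_{\nu-1}=M_\nu R_\nu,\qquad M_\nu,R_\nu\ge0.$$
All the spaces $Z_\nu$, including the first and the last, have dimension at most $w$. The rows of the first matrix below are weighted affine functions of $z_\nu$, and those of the second are weighted affine functions of $(z_{\nu-1},z_\nu)$. Hence
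\begin{equation}\label{ranks}
\rank[h_\sigma;B_\nu-\widehat S_\sigma]\le w+1,\qquad\rank[h_\sigma;B_{\nu-1}-\widehat S_\sigma;B_\nu-\widehat S_\sigma;R_\nu]\le2w+1.
\end{equation}

Upper bounds on the rank are preserved under limits. So every cluster point of the uniformly bounded matrices $B_\nu$ as $\sigma\to\infty$ is a state, and
$$\delta_\sigma=\max_\nu{\rm dist}(B_\nu,\mathcal B_0\cup\mathcal B_1)\to0.$$
By Proposition~\ref{dich}, the sets $\mathcal B_0$ and $\mathcal B_1$ are a positive distance apart, $B_0\in\mathcal B_0$, and $B_\ell\to S\in\mathcal B_1$. For large $\sigma$ there is therefore a first index $\nu\ge1$ with ${\rm dist}(B_\nu,\mathcal B_1)\le\delta_\sigma$. For this index, ${\rm dist}(B_{\nu-1},\mathcal B_0)\le\delta_\sigma$.

Rescale each nonzero row of $R_\nu$ to have largest entry $1$, and rescale the corresponding column of $M_\nu$ inversely. If a row of $R_\nu$ is zero, replace the corresponding column of $M_\nu$ by zero. These operations affect neither $M_\nu R_\nu$ nor \eqref{ranks}. Since $M_\nu R_\nu\le S_\sigma$, both factors are now bounded independently of $\sigma$. Along a subsequence, $(B_{\nu-1},B_\nu,M_\nu,R_\nu)$ converges to a quadruple $(B,B',M,R)$ with $B\in\mathcal B_0$, $B'\in\mathcal B_1$, and $M,R\ge0$ that satisfies \eqref{step}. This contradicts Proposition~\ref{cross}.
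\end{proof}

\begin{Remark}{\rm
For any integer $K\ge d^3+2d^2$, apply Theorem~\ref{main} with $k=\lfloor(K-d^3)/(2d^2)\rfloor$. We obtain a multifunction of size at most $K$ such that every factorization through $\R^{d-1}$ has a factor of size greater than $(K-d^3)/(2d^2)$. For fixed $n$ and $m$ this order of growth is optimal, since a multifunction of size $K$ trivially has a $K$-factorization through $\R^n$, and hence through $\R^{d-1}$. We do not claim that the constant is sharp.}
\end{Remark}

\section{Bounded Generation of Generalized Polyhedral Convex Multifunctions}

In this section, we combine the preceding results to answer the question raised in the introduction. It turns out that the best uniform bound on the size of the factors is either one or infinite.

\begin{Theorem}\label{class}
Let $X$, $Y$, and $Z$ be locally convex Hausdorff spaces, with $X$ and $Y$ nonzero. The following statements are equivalent:
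\begin{description}
\item{\rm(a)} Every polyhedral convex multifunction $X\tto Y$ has a $1$-factorization through $Z$.
\item{\rm(b)} There is $k\ge1$ such that every polyhedral convex multifunction $X\tto Y$ has a $k$-factorization through $Z$.
\item{\rm(c)} The space $Z$ is infinite-dimensional, or $\dim Z\ge\dim X+\dim Y$.
\end{description}
If $X$ and $Y$ are separable Banach spaces and $Z$ is a Banach space, the equivalence also holds with generalized polyhedral convex multifunctions in {\rm(a)} and {\rm(b)}.
\end{Theorem}
\begin{proof}
In both versions, ${\rm(a)}\Longrightarrow{\rm(b)}$ is obvious, and ${\rm(c)}\Longrightarrow{\rm(a)}$ follows from Corollary~\ref{infinite} and Proposition~\ref{finite}.

${\rm(b)}\Longrightarrow{\rm(c)}$ Suppose that (c) fails. Choose positive integers $n\le\dim X$ and $m\le\dim Y$ with $\dim Z<n+m$. Let $G\colon\R^n\tto\R^m$ have as its graph the polytope given by Theorem~\ref{main} for the number $k$ in (b). Take linear injections $\iota_1\colon\R^n\to X$ and $\iota_2\colon\R^m\to Y$. By the Hahn--Banach theorem, they have continuous linear left inverses $\pi_1$ and $\pi_2$. The multifunction
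$$F(x)=\{y\in Y\mid\pi_2(y)\in G(\pi_1(x))\}$$
is polyhedral convex, so it has a $k$-factorization $F_\ell\circ\cdots\circ F_1$ through $Z$. Then
$$G=(\iota_2^{-1}\circ F_\ell)\circ F_{\ell-1}\circ\cdots\circ F_2\circ(F_1\circ\iota_1).$$
The graphs of the two outer factors are inverse images of $\gph F_\ell$ and $\gph F_1$ under continuous linear mappings, so their sizes are at most $k$. Embedding $Z$ in $\R^{n+m-1}$, we contradict Theorem~\ref{main}.
\end{proof}

Taking $X=Y=Z$ shows that composition behaves better in infinite dimensions than in finite dimensions.

\begin{Corollary}\label{monoid}
Let $X$ be a nonzero separable Banach space. If $X$ is infinite-dimensional, then every generalized polyhedral convex multifunction $X\tto X$ is a composition of such multifunctions of size at most one. If $X$ is finite-dimensional, then for every $k$ there is a polyhedral convex multifunction $X\tto X$ that is not a composition of such multifunctions of size at most $k$.
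\end{Corollary}

The other operation on multifunctions studied in \cite{LNY} is the sum, which leads to one more question: \textit{Does the obstruction in Theorem~\ref{main} survive when sums are allowed as well?} The last proposition shows that it does not, even if one only adds linear mappings of rank at most one. By a \emph{filter} we mean the identity restricted to the solution set of one continuous linear inequality. A filter has size at most one.

\begin{Proposition}
Every generalized polyhedral convex multifunction $F\colon X\tto Y$ can be obtained from a multifunction of size zero by finitely many compositions with filters on $X$ or $Y$ and additions of continuous linear mappings of rank at most one.
\end{Proposition}
\begin{proof}
Start from the multifunction defined by the equation in \eqref{graph}. It suffices to show how to impose one more inequality $\langle x^*,x\rangle+\langle y^*,y\rangle\le\gamma$ on the graph of a multifunction $G$. If $y^*=0$, take $G\circ C$, where $C$ is the filter of $\langle x^*,x\rangle\le\gamma$. Otherwise, choose $y_0$ with $\langle y^*,y_0\rangle=1$, put $T(x)=\langle x^*,x\rangle y_0$, and let $C$ be the filter of $\langle y^*,y\rangle\le\gamma$. Then
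$$\big(C\circ(G+T)\big)(x)-T(x)=\big\{y\in G(x)\;\big|\;\langle x^*,x\rangle+\langle y^*,y\rangle\le\gamma\big\},$$
as required.
\end{proof}

\end{document}
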